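# The Distance to an Ellipsoid Governs Best-Arm Identification in Adversarial Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fixed-budget best-arm identification (BAI) in linear bandits when non-stationarity is the only obstacle: the learner observes $x_t^\top\theta_t$ exactly, for an arbitrary bounded sequence $\{\theta_t\}_{t=1}^T$. Maynard-Zhang et al. (2026) found the arm-set-dependent complexity under additive unit noise, but their lower bound vanishes with the noise. We characterize the noiseless problem for every convex arm set $\mathcal X\subset\mathbb R^d$ with the origin in its interior. For small $\varepsilon$ and large $T$, the optimal probability of missing an $\varepsilon$-best arm is $\exp(-\widetilde\Theta(T\varepsilon^2/D^2))$, where $D$ is the *Banach–Mazur distance* from $\mathcal X-\mathcal X$ to the Euclidean ball. Our bounds on the exponent differ by a factor $O(\log d)$, and neither can be improved: the ball attains one and the cube attains the other. We also determine, up to logarithmic factors, the minimax simple regret of every such arm set and the complexity of exact identification on non-degenerate polytopes. One non-adaptive algorithm, Ellipsoid-BAI, attains all three rates.

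## 1 Introduction

A learner who wants the best arm in hindsight faces two obstacles. Rewards may be noisy, and each parameter $\theta_t$ can be probed in only one direction before it changes. This paper measures the second obstacle, which is the one created by non-stationarity.

Maynard-Zhang et al. (2026) showed that with unit noise, the difficulty of BAI is given by an optimal design over adjacent arms. Their upper bound charges the variation of $\theta_t$ as if it were more noise, and their lower bound uses the noise to hide one instance from another. This leaves open *how hard identification is when non-stationarity acts alone*. That case is the standard oblivious model of adversarial linear bandits.

The answer is different, sometimes by a factor of order $d$. Design matrices have to be replaced by arbitrary inscribed ellipsoids. The main difficulty is the lower bound. A noiseless reward has infinite precision, so a well-chosen arm could encode much of $\theta_t$ in its digits. Gaussian perturbations of $\theta_t$ would prevent this, but at the required covariance they generally violate the bound on the rewards.

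**Our contributions.**

- **A masking lemma.** A bounded adversary can limit every linear measurement to $O(\log d)$ dimensions' worth of information, in any norm (Lemma 1).
- **Lower bounds for every arm set.** Theorem 1 bounds all adaptive algorithms by three ellipsoid programs. The one for $\varepsilon$-best arms is the Banach–Mazur distance. The other two govern exact identification and expected simple regret.
- **A matching algorithm.** Ellipsoid-BAI meets the three bounds up to logarithmic factors (Theorem 2). This also determines the budget needed for a given small accuracy and error probability (Corollary 1).
- **The logarithm is necessary.** On the cube, a nonlinear estimator improves the error exponent by a factor of order $\log d$ (Theorem 3).

## 2 Related Work

**Best-arm identification under non-stationarity.** Abbasi-Yadkori et al. (2018) settled the adversarial multi-armed case. Xiong et al. (2024) obtained the complexity $d/\Delta^2$ for linear bandits, with or without noise. Maynard-Zhang et al. (2026) refined it through adjacency. We use their reduction to edges and their device of exposing an edge in the second half of the horizon, which builds on Abbasi-Yadkori et al. For stationary rewards with unit noise, Maiti et al. (2026) characterize fixed designs by a Gaussian width. They also show that every arm set requires $\Omega(d\log(1/\delta)/\varepsilon^2)$ samples, so in that model the geometry does not affect the order of the exponent for $\varepsilon$-best arms.

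**Linear bandits without additive noise.** On the Euclidean ball, adversarial regret is known to be smaller than regret under additive noise (Bubeck et al., 2012; Lattimore and Szepesvári, 2020, Chapter 29). Bubeck et al. (2018) and Ezer et al. (2026) give tight regret rates on $\ell_p$ balls. Shamir (2015) studies simple regret on several specific domains and shows that the position of the origin matters. We know of no earlier geometric characterization of pure exploration in this model for general convex bodies.

**Estimation under information constraints.** The closest analogue of our result is due to Edmonds et al. (2020), who characterize non-interactive locally private estimation by a factorization norm and build hard distributions from its dual. Trace bounds on information, including the use of Bessel's inequality, come from work on communication constraints (Barnes et al., 2020; Acharya et al., 2023). There the channel is limited by assumption, whereas our adversary has to create the limit. We also use an information inequality of Russo and Zou (2016) and information-constrained couplings as in Bai et al. (2023). Our first estimator is the usual random-direction estimator (see Duchi et al., 2015). The second borrows multi-scale subsampling from streaming algorithms (Indyk and Woodruff, 2005).

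## 3 Preliminaries

**Notation.** Throughout, $d\ge2$, $T$ is even, and $L=\log(3d)$. We write $|\cdot|$ for the Euclidean norm, $B_2$ for its unit ball, and $\|x\|_A=\sqrt{x^\top Ax}$. The vector $g$ is standard Gaussian in $\mathbb R^d$, and $I(\cdot\,;\cdot)$ is mutual information.

**Definition 1.** Two vertices of a polytope are *adjacent* if they span an edge. The set of adjacent pairs is $\mathcal I$, and $\mathcal I^x$ is the set of neighbors of $x$.

Besides textbook inequalities, we use three classical facts.

- **John's theorem** (see Tomczak-Jaegermann, 1989). Every origin-symmetric convex body $\mathcal K\subset\mathbb R^d$ satisfies $\mathcal E\subset \mathcal K\subset\sqrt d\,\mathcal E$ for some centered ellipsoid $\mathcal E$.
- **The Kiefer–Wolfowitz theorem** (Lattimore and Szepesvári, 2020, Chapter 21). Every compact spanning set carries a finitely supported distribution whose second-moment matrix $\Sigma$ satisfies $\|u\|_{\Sigma^{-1}}^2\le d$ on the whole set.
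- **The edge cone** (Ziegler, 1995, Lemma 3.6). A polytope with vertex $x$ lies in $x+\mathrm{cone}\{x'-x:x'\in\mathcal I^x\}$.

## 4 BAI in Adversarial Linear Bandits

The arm set $\mathcal X\subset\mathbb R^d$ is compact and convex, with $0$ in its interior. Define
$$\mathcal Z=\mathcal X-\mathcal X,\qquad \|\theta\|=\max_{z\in\mathcal Z}z^\top\theta,\qquad \Theta=\{\theta:\|\theta\|\le1\}.$$
Thus $\theta\in\Theta$ means that the rewards of all arms lie in an interval of length one. The common normalization $\max_{x}|x^\top\theta|\le1$ agrees with this one up to a factor of two.

An adversary fixes a sequence $\theta_1,\dots,\theta_T\in\Theta$ with average $\bar\theta_T$. In round $t$, a possibly randomized and adaptive learner plays $x_t\in\mathcal X$ and sees $r_t=x_t^\top\theta_t$. It finally outputs $\hat x\in\mathcal X$. Its *simple regret* is
$$R_T=\mathrm{reg}(\hat x,\bar\theta_T),\qquad\text{where}\quad \mathrm{reg}(x,\theta)=\max_{y\in\mathcal X}(y-x)^\top\theta .$$
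The definitions give
$$|\mathrm{reg}(x,\theta)-\mathrm{reg}(x,\theta')|\le\|\theta-\theta'\|,\qquad \mathrm{reg}(x,\theta)+\mathrm{reg}(x,-\theta)=\|\theta\|.\tag{1}$$
When $\mathcal X$ is a polytope, $x_*$ denotes the best vertex under $\bar\theta_T$. The *min-gap* is its lead over the second-best vertex.

### 4.1 The Complexity under Additive Noise

For a design $\lambda$, let $A(\lambda)=\mathbb E_{x\sim\lambda}[xx^\top]$. For finite arm sets with unit noise and min-gap $\Delta$, Maynard-Zhang et al. (2026) obtain the error probability $\exp(-\Theta(T/H_{\mathrm{Adjacent}}))$, where
$$H_{\mathrm{Adjacent}}=\Delta^{-2}\min_\lambda\max_{(x,x')\in\mathcal I}\|x-x'\|^2_{A(\lambda)^{-1}} .$$

### 4.2 Inscribed Ellipsoids and Adversarial BAI

Call a finitely supported distribution $\mu$ on $\Theta$ *balanced* if $\Sigma=\mathbb E_\mu[uu^\top]$ is invertible and $\|u\|^2_{\Sigma^{-1}}\le2d$ on its support. For a distribution $P$ on $\Theta$, let $P^x$ be the law of $x^\top\theta$ under $\theta\sim P$. Our lower bounds rest on the following lemma.

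**Lemma 1 (Masking Lemma).** *Let $\mu$ be balanced, and let $\mathcal B=\{v:\|v\|_{\Sigma^{-1}}\le1/(12\sqrt d)\}$. There are distributions $P_v$ on $\Theta$ with mean $v$, for $v\in\mathcal B$, and matrices $J_x\succeq0$, for $x\in\mathbb R^d$, such that*
$$\operatorname{tr}(\Sigma J_x)\le1,\qquad \mathrm{KL}(P_v^x,P_{v'}^x)\le160L\,\|v-v'\|^2_{J_x}\quad\text{for all }v,v'\in\mathcal B .$$

The lemma limits the learner's information matrix only through a trace. The matrices that obey this limit for every distribution on $\Theta$ form the set
$$\mathcal M=\{M\succ0:\|\theta\|_M\le1\ \text{ for all }\theta\in\Theta\}=\{M\succ0:M^{1/2}B_2\subset\mathcal Z\}.$$
These are the ellipsoids inscribed in $\mathcal Z$. Consider the objectives
$$F_1(M)=\max_{z\in\mathcal Z}\|z\|_{M^{-1}},\qquad F_2(M)=\max_{(x,x')\in\mathcal I}\|x-x'\|_{M^{-1}},\qquad F_3(M)=\mathbb E\|M^{-1/2}g\|,$$
where $F_2$ is used only for polytopes. Each is decreasing in the positive semidefinite order and satisfies $F_i(\alpha M)=F_i(M)/\sqrt\alpha$. Each also diverges as $M$ approaches a singular matrix, so the following minima are attained:
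$$D=\min_{\mathcal M}F_1,\qquad \rho=\min_{\mathcal M}F_2^2,\qquad W=\min_{\mathcal M}F_3.\tag{2}$$
We write $H_{\mathrm{Ellipsoid}}=\rho/\Delta^2$.

The number $D$ is the least $r$ for which $\mathcal E\subset\mathcal Z\subset r\mathcal E$ for some centered ellipsoid $\mathcal E$. This is the Banach–Mazur distance from $\mathcal Z$ to $B_2$. For the $\ell_p$ ball, $D^2=d^{|1-2/p|}$ (Tomczak-Jaegermann, 1989). John's theorem and the inequalities $|g|\le\|M^{-1/2}g\|\le F_1(M)|g|$, valid for $M\in\mathcal M$, give
$$1\le D\le\sqrt d,\qquad \sqrt d/2\le W\le d.\tag{3}$$

Every invertible design matrix lies in $\mathcal M$, so $H_{\mathrm{Ellipsoid}}\le H_{\mathrm{Adjacent}}$. The ratio can be of order $d$. Take a polytope between $B_2/2$ and $B_2$, and form its convex hull with the points $2e_{i+1}\pm e_i$, with indices modulo $d$. Then $\rho\le D^2\le20$. On the other hand, every $2e_i$ is an edge vector and $\operatorname{tr}A(\lambda)\le5$, so $H_{\mathrm{Adjacent}}\ge4d/(5\Delta^2)$.

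## 5 Lower Bound of BAI in Adversarial Linear Bandits

For a polytope, let $b=\max\{(x-x')^\top\theta:(x,x')\in\mathcal I,\ \theta\in\Theta\}$. Note that $b\le1$.

**Theorem 1.** *There are universal constants $c,C>0$ such that the following hold for every arm set $\mathcal X$ and every algorithm.*

*(a) If $0<\varepsilon\le cD/d$ and $T\ge Cd/\varepsilon^2$, then some sequence has*
$$\mathbb P(R_T>\varepsilon)\ge\exp\left(-CL\,\frac{T\varepsilon^2}{D^2}\right).$$

*(b) Let $\mathcal X$ be a polytope with $\rho\ge CLb^2$. There is $\Delta_0>0$, depending only on $\mathcal X$, such that if $0<\Delta\le\Delta_0$ and $T\ge H_{\mathrm{Ellipsoid}}$, then some sequence with min-gap at least $\Delta$ has*
$$\mathbb P(\hat x\ne x_*)\ge\exp\left(-CL\,\frac{T}{H_{\mathrm{Ellipsoid}}}\right).$$

*(c) Let $T\ge Cd^5$ and $\varepsilon_T=cW/(L^{3/2}\sqrt T)$. Then some sequence has $\mathbb E R_T\ge\varepsilon_T$, and some sequence has $\mathbb P(R_T>\varepsilon_T)\ge c/L^2$.*

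All sequences here are deterministic and lie in $\Theta$. The bounds also apply if independent noise is added or play is restricted to a subset of $\mathcal X$, such as its vertices.

The non-degeneracy condition in (b) holds whenever $\rho\ge CL$. It excludes polytopes dominated by one edge direction, which the learner could read exactly in almost every round.

### 5.1 Proof Sketch of Theorem 1

The full proof is in Appendix A.

**First step.** Duality selects the distribution to which Lemma 1 is applied.

**Lemma 2.** *Let $F\in\{F_1,F_2,F_3\}$ and $F^*=\min_{\mathcal M}F$. There is a balanced $\mu$ such that $F(M)\ge F^*/2$ for every $M\succ0$ with $\operatorname{tr}(\Sigma M)\le2$.*

**Second step.** We draw the first half of the sequence from $P_v$. However the learner adapts, its average information matrix obeys the trace bound, so Lemma 2 provides a poorly measured direction. Moving $v$ along it gives (a) and (b), once the realized average is shown to stay close to its mean.

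**Third step.** Part (c) needs many directions at once, so we must stop the learner from steering its arms toward the signal. We add a large random offset in the first half and subtract it in the second. We then find a prior on the signal for which the learner recovers too little information.

## 6 Matching Upper Bound

### 6.1 The Ellipsoid Design and Ellipsoid-BAI

Without noise, the length of an arm is irrelevant, because a reward can be rescaled. The learner can therefore realize any ellipsoid as a design. Let $M_i$ minimize $F_i$ over $\mathcal M$, with $M_2=M_1$ if $\mathcal X$ is not a polytope.

> **Algorithm 1: Ellipsoid-BAI**
> 1. Set $M=(M_1+M_2+M_3)/3$.
> 2. For $t=1,\dots,T$: draw $g_t\sim\mathcal N(0,I_d)$, choose $a_t>0$ with $x_t=a_tM^{1/2}g_t\in\mathcal X$, play $x_t$, and observe $r_t$.
> 3. Set $\hat\theta_T=\frac1T\sum_{t=1}^T M^{-1/2}g_t\,r_t/a_t$.
> 4. Return $\hat x\in\arg\max_{x\in\mathcal X}x^\top\hat\theta_T$.

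**Theorem 2.** *On every sequence in $\Theta$, Algorithm 1 satisfies the following.*

*(a) If $T\ge108W^2/\varepsilon^2$, then $\mathbb P(R_T>\varepsilon)\le\exp\big(-T\varepsilon^2/(192D^2)\big)$.*

*(b) If $\mathcal X$ is a polytope and the min-gap is at least $\Delta>0$, then $\mathbb P(\hat x\ne x_*)\le|\mathcal I^{x_*}|\exp\big(-T/(24H_{\mathrm{Ellipsoid}})\big)$.*

*(c) $\mathbb ER_T\le4W/\sqrt T$.*

The proof, in Appendix B, compares the estimation error with a Gaussian vector of covariance $M^{-1}/T$. That appendix also shows that, for symmetric polytopes and small gaps, (b) needs only $O(d^2)$ probing arms and tolerates noise of size $d^{-1/2}$.

Let $T^*(\varepsilon,\delta)$ be the least even number such that, for every even $T\ge T^*$, some algorithm has $\mathbb P(R_T>\varepsilon)\le\delta$ on all sequences.

**Corollary 1.** *There are universal $c',C'>0$ such that, for $\varepsilon\le c'd^{-3}$ and $\delta\le c'/L^2$,*
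$$\frac{c'}{L^4}\cdot\frac{W^2+D^2\log(1/\delta)}{\varepsilon^2}\ \le\ T^*(\varepsilon,\delta)\ \le\ C'\,\frac{W^2+D^2\log(1/\delta)}{\varepsilon^2}.$$

### 6.2 The Logarithmic Factor Is Necessary

By Theorems 1(a) and 2(a), the optimal error exponent per round lies between $\varepsilon^2/D^2$ and $L\varepsilon^2/D^2$, up to constants. The Euclidean ball attains the first value, by Lemma 4 in Appendix A. The cube attains the second.

**Theorem 3.** *Let $\mathcal X=[-\frac12,\frac12]^d$, so that $D^2=d$, and let $d\ge8^4$. For every $\varepsilon\ge d^{-3/4}$, some algorithm satisfies, on all sequences,*
$$\mathbb P(R_T>\varepsilon)\le2^{d+1}\exp\left(-c''L\,\frac{T\varepsilon^2}{D^2}\right),$$
*where $c''>0$ is universal.*

Theorem 1(a) is therefore tight for the cube when $d^{-3/4}\le\varepsilon\le cd^{-1/2}$. The algorithm, given in Appendix C, plays arms whose coordinates have about $\log d$ different magnitudes. Clipping makes the estimates from different magnitudes nearly uncorrelated, so averaging them divides the variance by about $\log d$.

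## 7 Future Work

We have not determined the exact power of $L$ in Theorem 1(c), or the complexity of the polytopes excluded from Theorem 1(b). Our lower bounds concern small $\varepsilon$ and $\Delta$, and at coarser accuracy an approximate factorization norm may be needed. It also remains to find a geometric formula that interpolates between $H_{\mathrm{Ellipsoid}}$ and $H_{\mathrm{Adjacent}}$ as the noise grows.

## Appendix A. Lower Bounds

If $\Sigma$ is the second-moment matrix of a distribution on $\Theta$, then $\|z\|_\Sigma\le1$ for all $z\in\mathcal Z$. Hence
$$\Sigma^{1/2}B_2\subset\Theta.\tag{4}$$
We need two further lemmas. All four lemmas are proved in Section A.2.

**Lemma 3.** *Let $\theta_1,\dots,\theta_n$ be i.i.d. in $\Theta$ with mean $v$, and let $\eta=\frac1n\sum_t\theta_t-v$. Then $\mathbb P(\|\eta\|\ge r)\le5^de^{-nr^2/8}$ for $r>0$, and $\mathbb E\|\eta\|\le6\sqrt{W/n}$.*

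**Lemma 4.** *There are universal $c_0,C_0>0$ such that, if $\varepsilon\le c_0$ and $T\ge4/\varepsilon^2$, then every algorithm has $\mathbb P(R_T>\varepsilon)\ge e^{-C_0T\varepsilon^2}$ on some sequence.*

### A.1 Proof of Theorem 1

Fix an algorithm and let $n=T/2$. We draw the sequence at random, independently of the learner's randomness. Averaging then yields a deterministic sequence with the same guarantee.

Take $\mu$ from Lemma 2, with $F=F_1,F_2,F_3$ in parts (a), (b), (c) respectively. Take $\mathcal B$, $P_v$ and $J_x$ from Lemma 1. The first $n$ parameters are i.i.d. from some $P_v$, and the last $n$ all equal some $\psi\in\Theta$. With $\eta$ as in Lemma 3,
$$\bar\theta_T=(v+\psi+\eta)/2 .$$

Let $\mathcal H$ consist of the learner's random seed and its first $n$ observations. Its law $Q_v$ does not depend on $\psi$, and $\hat x$ is a function of $(\mathcal H,\psi)$. Define $J(v)=\frac1n\mathbb E_{Q_v}\sum_{t\le n}J_{x_t}$. Lemma 1 and the chain rule give
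$$\operatorname{tr}(\Sigma J(v))\le1,\qquad \mathrm{KL}(Q_v,Q_{v'})\le160Ln\,\|v-v'\|^2_{J(v)}.\tag{5}$$

**A poorly measured direction.** For (a) and (b), let $M=J(0)+\Sigma^{-1}/d$, so that $\operatorname{tr}(\Sigma M)\le2$. Lemma 2 gives a vector $z$ with $\|z\|_{M^{-1}}\ge F^*/2$. In (a) it lies in $\mathcal Z$, and in (b) it equals $x-x'$ for an adjacent pair. For $0<r\le F^*/(24d)$, put
$$v=r\,M^{-1}z/\|z\|^2_{M^{-1}} .$$
Then $z^\top v=r$ and $\|v\|_M\le2r/F^*$. Since $\Sigma^{-1}\preceq dM$, we have $\pm v\in\mathcal B$.

For any event $E$, data processing gives $\mathrm{KL}(Q_0,Q_{\pm v})\ge Q_0(E)\log(1/Q_{\pm v}(E))-\log2$. Hence, by (5),
$$Q_0(E)\ge\tfrac12\quad\Longrightarrow\quad Q_{\pm v}(E)\ge\tfrac14\exp\big(-1280Lnr^2/(F^*)^2\big).\tag{6}$$

**Part (a).** Take $\psi=0$ and $r=6\varepsilon$, so that $\|v\|\ge6\varepsilon$. By (1), one of the two events $\{\mathrm{reg}(\hat x,\pm v)\ge3\varepsilon\}$ has $Q_0$-probability at least $1/2$. Draw the first half from $P_{\pm v}$ with that sign. If that event occurs and $\|\eta\|<\varepsilon$, then $R_T>\varepsilon$ by (1). So (6) and Lemma 3 give, with $C_1=1280\cdot36$,
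$$\mathbb P(R_T>\varepsilon)\ge\tfrac14e^{-C_1Ln\varepsilon^2/D^2}-5^de^{-n\varepsilon^2/8}.$$

Suppose $D^2\ge16C_1L$. Since $n\varepsilon^2\ge Cd/2$, the second term is at most half the first when $C$ is large. The remaining factor $1/8$ is absorbed into the exponent, because $n\varepsilon^2/D^2\ge1$ by (3).

Suppose instead $D^2<16C_1L$. Then Lemma 4 gives the lower bound $e^{-C_0T\varepsilon^2}\ge e^{-16C_0C_1LT\varepsilon^2/D^2}$.

**Part (b).** Take $r=3\Delta$. Choose $\psi\in\Theta$ exposing the edge $(x,x')$, so that
$$x^\top\psi=x'^\top\psi\ge y^\top\psi+\alpha\quad\text{for every other vertex }y .$$
There are finitely many edges, so $\alpha>0$ can be taken to depend only on $\mathcal X$. By (4), $\|v\|\le\|v\|_{\Sigma^{-1}}\le6\Delta\sqrt{d/\rho}$. For small $\Delta_0$ we therefore have $r\le F^*/(24d)$, $\|v\|\le\alpha/4$ and $\Delta\le\alpha/4$.

Suppose that $|z^\top\eta|\le\Delta$ and $\|\eta\|\le\alpha/4$. Under $P_v$, the vertex $x$ then leads $x'$ by at least $(3\Delta-\Delta)/2=\Delta$, and leads every other vertex by at least $\alpha/4$. Under $P_{-v}$, the same holds with $x$ and $x'$ exchanged.

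One of the events $\{\hat x\ne x\}$ and $\{\hat x\ne x'\}$ has $Q_0$-probability at least $1/2$. Use $P_v$ in the first case and $P_{-v}$ in the second. Let $q=Ln\Delta^2/\rho$, which is at least $1/2$, and let $C_2=1280\cdot9$. By (6), Hoeffding's inequality and Lemma 3, the probability that the min-gap is at least $\Delta$ and the learner errs is at least
$$\tfrac14e^{-C_2q}-2e^{-n\Delta^2/(2b^2)}-5^de^{-n\alpha^2/128}.$$
We have $n\Delta^2/(2b^2)\ge Cq/2$, because $\rho\ge CLb^2$. Also $n\alpha^2/128=q\rho\alpha^2/(128L\Delta^2)$. So for large $C$ and small $\Delta_0$, each subtracted term is at most $\frac1{16}e^{-C_2q}$. The remaining factor $1/8$ is absorbed since $q\ge1/2$.

**Part (c).** Let $\bar J$ be the average of $J(v)$ over $v$ uniform in $\mathcal B$. Put $M=\bar J+\Sigma^{-1}/d$ and $w=F_3(M)$. Lemma 2 gives $w\ge W/2$. Since $w\ge\mathbb E|z^\top M^{-1/2}g|$ for every $z\in\mathcal Z$, we also have
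$$F_1(M)\le\sqrt{\pi/2}\,w.\tag{7}$$

*Hiding the signal.* Let $V$ be uniform in $\frac d{d+1}\mathcal B$, and let $S$ be an independent random vector in $\frac1{d+1}\mathcal B$. Use $v=V+S$ and $\psi=-V$, which lies in $\Theta$ by (4). Then $\bar\theta_T=(S+\eta)/2$.

Given $S$, the density of $V+S$ is at most $(1+1/d)^d\le e$ times the uniform density on $\mathcal B$. Hence $\mathbb E[J(V+S)\mid S]\preceq eM$. By (5),
$$I(S;\hat x)\le I(S;\mathcal H\mid V)\le\mathbb E\,\mathrm{KL}(Q_{V+S},Q_V)\le160eLn\,\mathbb E\|S\|_M^2.\tag{8}$$

*Choosing an information scale.* Let $G$ be uniform on the sphere of radius $\sqrt d$, and define
$$\omega(h)=\sup\big\{\mathbb E[X^\top M^{-1/2}G]:\ X\text{ is a random arm with }I(G;X)\le h\big\}.$$
The even moments of $a^\top G$ are at most those of $a^\top g$, so $\mathbb Ee^{a^\top G}\le e^{|a|^2/2}$. Put $m=\mathbb E[G\mid X]$. The Donsker–Varadhan inequality, applied given $X$ to the function $m^\top G$, yields
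$$\mathbb E|m|^2\le2I(G;X).\tag{9}$$
Since $\mathcal X\subset\mathcal Z$, (7) and (9) give $\omega(h)\le w\sqrt{\pi h}$. In particular $\omega(2^{-9})\le w/12$.

For a bound in the other direction, let $O$ be an independent uniform orthogonal matrix and put $U=O^\top\mathrm{sign}(OG)$. Let $X$ maximize $x^\top M^{-1/2}U$ over $\mathcal X$. Then $I(G;X)\le d\log2$, the vector $U$ has the law of $G$, and $\mathbb E[G\mid O,U]=(\mathbb E|G_1|)\,U$.

The vector $g$ is distributed as $G$ times an independent positive factor of mean at most one. Therefore $\mathbb E|G_1|\ge\sqrt{2/\pi}$ and $\mathbb E\max_xx^\top M^{-1/2}G\ge w/2$. It follows that $\omega(d)\ge w/3$.

At most $7L$ doublings lead from $2^{-9}$ to a number at least $d$. So some $h$ has $\omega(h)-\omega(h/2)\ge w/(28L)$. Fix a random arm $X$ with
$$I(G;X)\le h,\qquad \mathbb E[X^\top M^{-1/2}G]\ge\omega(h/2)+w/(30L).$$

*The prior.* Take $S=\tau M^{-1/2}m$, where $m=\mathbb E[G\mid X]$ and $\tau=(640eLn)^{-1/2}$. Then $\|S\|_{\Sigma^{-1}}\le\sqrt d\,\|S\|_M\le\tau d$. Hence $S\in\frac1{d+1}\mathcal B$ when $T\ge Cd^5$.

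The chain $G\to X\to S\to\hat x$ is Markov. So (8) and (9) give $I(G;\hat x)\le h/2$, and moreover $\mathbb E[G\mid X,\hat x]=m$. Therefore
$$\mathbb E\,\mathrm{reg}(\hat x,S)\ge\mathbb E[(X-\hat x)^\top S]=\tau\,\mathbb E[(X-\hat x)^\top M^{-1/2}G]\ge\frac{\tau w}{30L}.$$
By (1), Jensen's inequality, the Gaussian Poincaré inequality and (7),
$$\mathbb E\,\mathrm{reg}(\hat x,S)^2\le\tau^2\,\mathbb E\|M^{-1/2}G\|^2=\tau^2\,\mathbb E\|M^{-1/2}g\|^2\le3\tau^2w^2 .$$
The Paley–Zygmund inequality now gives $\mathrm{reg}(\hat x,S)\ge\tau w/(60L)$ with probability at least $1/(10800L^2)$.

*Conclusion.* By (1), $R_T\ge(\mathrm{reg}(\hat x,S)-\|\eta\|)/2$. Lemma 3, applied given $(V,S)$, and (3) show that
$$\frac{\mathbb E\|\eta\|}{\tau w/L}=O\big(L^{3/2}W^{-1/2}\big)=O\big(L^{3/2}d^{-1/4}\big)=o(L^{-2}).$$
Since $\tau w/L=\Omega(W/(L^{3/2}\sqrt T))$, both claims follow when $d$ exceeds a universal $d_0$. For the second claim, apply Markov's inequality to $\|\eta\|$. When $d\le d_0$ we have $W\le d_0$, and both claims follow from Lemma 4 with $\varepsilon=2/\sqrt T$. ∎

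### A.2 Technical Lemmas

**Proof of Lemma 1.** Draw independently $u\sim\mu$, a scalar $\xi$ uniform on $[0,1]$, and a vector $\zeta$ uniform in $\Sigma^{1/2}B_2$. Given these, draw a sign $s$ with mean $4u^\top\Sigma^{-1}v$. For $v\in\mathcal B$, this mean has absolute value at most $4\sqrt{2d}/(12\sqrt d)<1/2$. Let $P_v$ be the law of
$$\theta=(s\xi u+\zeta)/2 .$$
By (4), $\theta\in\Theta$. Its mean is $\frac14\mathbb E[4uu^\top\Sigma^{-1}v]=v$.

Set $J_0=0$. For $x\ne0$, rescaling does not change the divergence, so assume $\|x\|_\Sigma=1$. The learner observes
$$Y=2x^\top\theta=s\xi a+x^\top\zeta,\qquad\text{where } a=x^\top u,\quad |a|\le\sqrt{2d}.$$
The density $f$ of $x^\top\zeta$ is proportional to $(1-y^2)^{(d-1)/2}$ on $[-1,1]$. It is at most $\sqrt d$. Being symmetric and unimodal, it also satisfies $f(y)\le1/(2|y|)$.

Let $k_{u,s}$ be the density of $Y$ given $(u,s)$, which does not depend on $v$. We bound it in two cases.

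- If $0<|y|\le2|a|$, the uniform term gives $k_{u,s}(y)\le1/|a|\le2/|y|$.
- If $|y|>2|a|$, then $k_{u,s}(y)\le f(|y|/2)\le1/|y|$.

So all these densities lie under one envelope:
$$k_{u,s}(y)\le\bar k(y):=\min\{\sqrt d,\,2/|y|\}\,\mathbf 1\{|y|\le3\sqrt d\},\qquad \int\bar k=4+4\log\frac{3d}2\le5L .$$

Let $\mathbb E_0$ denote expectation when $v=0$, and put $m(y)=\mathbb E_0[s\,\Sigma^{-1/2}u\,k_{u,s}(y)]$. The density of $Y$ under $P_v$ is
$$p_v(y)=\mathbb E_0\big[(1+4s\,u^\top\Sigma^{-1}v)\,k_{u,s}(y)\big]=p_0(y)+4v^\top\Sigma^{-1/2}m(y),$$
and it lies between $p_0/2$ and $3p_0/2$. Bounding KL by the $\chi^2$ divergence, with integrals over $\{p_0>0\}$,
$$\mathrm{KL}(P^x_v,P^x_{v'})\le32\int\frac{\big((v-v')^\top\Sigma^{-1/2}m\big)^2}{p_0}=160L\,\|v-v'\|_{J_x}^2,$$
where
$$J_x=\frac1{5L}\,\Sigma^{-1/2}\left(\int\frac{mm^\top}{p_0}\right)\Sigma^{-1/2}.$$

Under $\mathbb E_0$, the $d$ coordinates of $s\,\Sigma^{-1/2}u$ are orthonormal. Bessel's inequality gives
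$$|m(y)|^2\le\mathbb E_0[k_{u,s}(y)^2]\le\bar k(y)\,p_0(y).$$
Hence $\operatorname{tr}(\Sigma J_x)\le\frac1{5L}\int\bar k\le1$. ∎

**Proof of Lemma 2.** We first check that $\mathcal C=\{M\succ0:F(M)<F^*\}$ is convex. For $F_1$ and $F_2$, this follows from the convexity of $M\mapsto z^\top M^{-1}z$.

For $F_3$, take $M,M'\succ0$ and a matrix $A$ with $A^\top MA=I_d$ and $A^\top M'A=\mathrm{diag}(\beta_i)$. Then $F_3((1-t)M+tM')=\phi(\sigma(t))$, where
$$\phi(\sigma)=\mathbb E\|A\,\mathrm{diag}(\sigma)\,g\|,\qquad \sigma_i(t)=(1-t+t\beta_i)^{-1/2}.$$
The function $\phi$ is convex and even in each coordinate, so it is coordinatewise nondecreasing on the positive orthant. Each $\sigma_i$ is convex. Thus $F_3$ is convex.

Let $\mathcal S=\mathrm{conv}\{uu^\top:u\in\Theta\}$, which is compact. Since $\mathcal C$ is disjoint from $\mathcal M$, every $M\in\mathcal C$ has $\max_{\Sigma\in\mathcal S}\operatorname{tr}(\Sigma M)>1$. The minimax theorem gives $\Sigma_1\in\mathcal S$ with $\operatorname{tr}(\Sigma_1M)\ge1$ for all $M\in\mathcal C$.

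Let $\Sigma_2$ be the Kiefer–Wolfowitz matrix of $\Theta$. Let $\mu$ be the equal mixture of finitely supported distributions with second moments $\Sigma_1$ and $\Sigma_2$. It is balanced because $\Sigma\succeq\Sigma_2/2$.

If $F(M)<F^*/2$, then $\alpha M\in\mathcal C$ for some $\alpha<1/4$. In that case $\operatorname{tr}(\Sigma M)\ge\operatorname{tr}(\Sigma_1M)/2>2$. ∎

**Proof of Lemma 3.** The body $\mathcal Z$ has a $\frac12$-net, in its own norm, of size at most $5^d$. If $\|\eta\|\ge r$, then $z^\top\eta\ge r/2$ for some $z$ in the net. Hoeffding's inequality gives the tail bound.

For the mean, let $\hat\Sigma=\frac1n\sum_t\theta_t\theta_t^\top$. Gaussian symmetrization gives $\mathbb E\|\eta\|\le\sqrt{2\pi/n}\;\mathbb E\|\hat\Sigma^{1/2}g\|$.

Condition on $\hat\Sigma$, and let $M\in\mathcal M$ attain $W$. The matrix $M^{1/2}\hat\Sigma M^{1/2}$ has trace at most one. Splitting its spectrum at $1/W$ gives $\hat\Sigma=\Sigma'+\Sigma''$ with both parts positive semidefinite, $\operatorname{rank}\Sigma'\le W$ and $\Sigma''\preceq M^{-1}/W$.

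By (4), $(\Sigma')^{1/2}B_2\subset\Theta$, so the rank bound gives $\mathbb E\|(\Sigma')^{1/2}g\|\le\sqrt W$. Also $\mathbb E\|(\Sigma'')^{1/2}g\|\le F_3(M)/\sqrt W=\sqrt W$. The claim follows since $2\sqrt{2\pi}<6$. ∎

**Proof of Lemma 4.** Fix a two-dimensional subspace of $\mathbb R^d$. By John's theorem it carries an inner product whose norm, written $|\cdot|$ in this proof, satisfies $|\theta|/2\le\|\theta\|\le|\theta|$. Draw all $T$ parameters i.i.d. uniformly from its unit circle.

The reward $r_t$ is a known multiple of $\langle e_t,\theta_t\rangle$, for a unit vector $e_t$ determined by $x_t$. Reveal this inner product to the learner, and write
$$\theta_t=\cos(U_t)\,e_t+s_t\,|\sin U_t|\,e_t^\perp .$$
The angles $U_t$ are i.i.d. uniform. Given the learner's entire view, the signs $s_t$ are i.i.d. uniform.

By Chebyshev's and Hoeffding's inequalities, with probability at least $1/2$ the view has two properties:

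- $|\frac1T\sum_t\cos(U_t)e_t|\le\varepsilon$;
- at least $T/2$ rounds have $|\sin U_t|\ge1/2$.

Condition on such a view, and let $\nu=\frac1T\sum_ts_t|\sin U_t|e_t^\perp$. In a fixed orthonormal basis, one of the two coordinates of $T\nu$ is a Rademacher sum with at least $T/4$ coefficients of magnitude at least $1/4$.

Let $k=\lceil230^2T\varepsilon^2\rceil$, which is at most $T/8$ for small $c_0$. Form $k$ disjoint groups, each containing at least $T/(8k)$ of these coefficients. By Paley–Zygmund, each group sum is at least half its standard deviation with probability at least $3/32$. The remaining terms have a nonnegative sum with probability at least $1/2$. So with probability at least $\frac12(3/32)^k$, the coordinate is at least $\sqrt{kT}/23\ge10\varepsilon T$, and then $\|\nu\|\ge5\varepsilon$.

Given the view, $\hat x$ is fixed and $\nu$ is symmetric. By (1), $\mathrm{reg}(\hat x,\nu)\ge5\varepsilon/2$ with at least half that probability, and then $R_T\ge3\varepsilon/2$. Hence $\mathbb P(R_T>\varepsilon)\ge\frac18(3/32)^k\ge e^{-C_0T\varepsilon^2}$. ∎

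## Appendix B. Guarantees of Algorithm 1

### B.1 Proof of Theorem 2

We have $M\in\mathcal M$ and $M\succeq M_i/3$, so $F_i(M)\le\sqrt3\,F_i(M_i)$. Put $\phi_t=M^{1/2}\theta_t$. Then $|\phi_t|\le1$ and
$$\hat\theta_T-\bar\theta_T=\frac1T\,M^{-1/2}\sum_t(g_tg_t^\top-I_d)\phi_t .$$

**Parts (a) and (c).** By (1), $R_T\le Z/T$, where $Z=T\|\hat\theta_T-\bar\theta_T\|$. Let $g_t'$ be independent copies of $g_t$. We have
$$g_tg_t^\top-I_d=\mathbb E[g_tg_t^\top-g_t'g_t'^\top\mid g_t].$$
Rotating the pair $(g_t,g'_t)$ by $\pi/4$ shows that $g_tg_t^\top-g_t'g_t'^\top$ has the law of $g_tg_t'^\top+g_t'g_t^\top$. So for every increasing convex $\Phi$, Jensen's inequality gives
$$\mathbb E\Phi(Z)\le\mathbb E\Phi\Big(2\Big\|M^{-1/2}\sum_tg_t\,(g_t'^\top\phi_t)\Big\|\Big)\le\mathbb E\Phi\big(2\chi\,\|M^{-1/2}g\|\big).$$
Here $\chi^2$ is chi-squared with $T$ degrees of freedom and independent of $g$. Taking $\Phi$ to be the identity proves (c).

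For (a), we may assume $\varepsilon\le1$, since $R_T\le1$. Write $w=F_3(M)$ and $\gamma=F_1(M)\ge1$. Put
$$\lambda=\frac{\varepsilon}{16\gamma^2},\qquad\beta=\frac{\lambda w}{\sqrt T}+2\lambda^2\gamma^2 .$$
The hypothesis gives $w/\sqrt T\le\varepsilon/6$, so $\beta\le1/4$. Gaussian concentration and the inequality $2\chi\le\sqrt T+\chi^2/\sqrt T$ yield
$$\mathbb Ee^{\lambda Z}\le\mathbb Ee^{2\lambda\chi w+2\lambda^2\gamma^2\chi^2}\le e^{\lambda w\sqrt T}\,\mathbb Ee^{\beta\chi^2}\le e^{3\lambda w\sqrt T+4\lambda^2\gamma^2T}.$$
Markov's inequality gives $\mathbb P(Z>T\varepsilon)\le e^{-T\varepsilon^2/(64\gamma^2)}$. Finally, $\gamma^2\le3D^2$.

**Part (b).** Now let $\gamma=F_2(M)$, so that $\gamma^2\le3\rho$. Cauchy–Schwarz gives $\Delta\le\gamma$. If $\hat x\ne x_*$, the edge cone provides $x\in\mathcal I^{x_*}$ with $(x-x_*)^\top\hat\theta_T\ge0$. For this neighbor, $(x-x_*)^\top(\hat\theta_T-\bar\theta_T)\ge\Delta$.

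Fix a neighbor $x$ and put $y=M^{-1/2}(x-x_*)$. The variable $y^\top(g_tg_t^\top-I_d)\phi_t$ is a centered Gaussian quadratic form whose symmetric matrix has Frobenius norm at most $\gamma$. For a standard normal $\xi$ and $|s|\le1/4$, we have $\log\mathbb Ee^{s(\xi^2-1)}\le2s^2$. So the form has log moment generating function at most $2\lambda^2\gamma^2$ for $0\le\lambda\le1/(4\gamma)$.

Chernoff's bound with $\lambda=\Delta/(4\gamma^2)$ gives probability at most $e^{-T\Delta^2/(8\gamma^2)}$. A union bound over $\mathcal I^{x_*}$ finishes the proof. ∎

**Remark (finitely many arms and small noise).** Let $\mathcal X$ be an origin-symmetric polytope. Draw $g_t$ from a four-wise independent family of $O(d^2)$ sign vectors (Alon et al., 1986), and take $a_t=1/(2\sqrt d)$. Allow independent centered noise bounded by $d^{-1/2}$. Each round's estimate of $(x-x_*)^\top\theta_t$ is then unbiased, has second moment at most $7\gamma^2$, and is bounded by $3d\gamma$. Bernstein's inequality gives part (b), with a different universal constant, for $\Delta\le\sqrt\rho/d$.

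### B.2 Proof of Corollary 1

The upper bound follows from Theorem 2(a).

For the lower bound, apply Theorem 1(c) at the largest even $T$ below $c^2W^2/(L^3\varepsilon^2)$. By (3), this $T$ exceeds $Cd^5$ when $c'$ is small. Hence $T^*=\Omega(W^2/(L^3\varepsilon^2))$.

Next let $T$ be the largest even number below $D^2\log(1/\delta)/(CL\varepsilon^2)$. If $T\ge Cd/\varepsilon^2$, then Theorem 1(a) gives $T^*>T$. Otherwise $D^2\log(1/\delta)=O(Ld)=O(LW^2)$, and the first bound already suffices. ∎

## Appendix C. Proof of Theorem 3

Here $\Theta$ is the $\ell_1$ ball. Put
$$p=d^{-3/4},\qquad N=\lfloor\tfrac14\log_8d\rfloor,\qquad p_k=p\,8^{-k}\quad(1\le k\le N).$$
Then $p_k\ge1/d$ and $N=\Omega(L)$. Let $\varphi$ denote clipping to $[-2,2]$.

In each round, draw i.i.d. symmetric variables $a_1,\dots,a_d$ with $\mathbb P(|a_j|=4^k)=p_k$, and $a_j=0$ with the remaining probability. Play $a/(2\cdot4^N)$, which reveals $Y=a^\top\theta$ for that round's parameter $\theta$. Define
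$$\tilde\theta_j=\frac{\varphi(Y/a_j)}{Np_k}\ \text{ if }|a_j|=4^k,\qquad\tilde\theta_j=0\ \text{ if }a_j=0 .$$
Given $|a_j|=4^k$, the ratio $Y/a_j$ has the law of $\theta_j+S_{jk}$, where $S_{jk}=4^{-k}\sum_{i\ne j}a_i\theta_i$ is symmetric.

**Bias.** Since $\mathbb E|a_i|\le p$, we have $\mathbb P(|S_{jk}|\ge1)\le p/4$. The function $t\mapsto\mathbb E\varphi(t+S_{jk})$ therefore has slope in $[1-p/4,1]$ on $[-1,1]$. It vanishes at $0$ by symmetry. Hence $\|\mathbb E\tilde\theta-\theta\|_1\le p/4$.

**Diagonal terms.** Independent symmetric variables $X_i$ satisfy
$$\mathbb E\min\Big\{4,\Big(\sum_iX_i\Big)^2\Big\}\le\sum_i\mathbb E\min\{4,X_i^2\}.$$
To see this, bound the left integrand by $4$ when some $|X_i|>2$, and otherwise by the square of $\sum_iX_i\mathbf 1\{|X_i|\le2\}$. It follows that
$$\mathbb E\varphi(S_{jk})^2\le p_k\sum_i\sum_{m\in\mathbb Z}8^{-m}\min\{4,\theta_i^216^m\}\le4p_k .$$
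In the last step, terms with $m\le0$ are at most $2^m|\theta_i|$, and terms with $m>0$ are at most $2^{1-m}|\theta_i|$. Using $\varphi(\theta_j+S)^2\le2\theta_j^2+2\varphi(S)^2$, we get
$$\sum_j\mathbb E\tilde\theta_j^2\le\frac1{N^2}\sum_{k=1}^N\Big(\frac2{p_k}+8d\Big)\le\frac{10d}N .$$

**Off-diagonal terms.** For $i\ne j$, let $s_i$ and $s_j$ be the signs of $a_i$ and $a_j$. Then
$$\mathbb E[\tilde\theta_i\tilde\theta_j]=\frac1{N^2}\sum_{k,l}\mathbb E\big[s_is_j\,\varphi(4^{-k}Y)\,\varphi(4^{-l}Y)\ \big|\ |a_i|=4^k,\ |a_j|=4^l\big].$$
For $k\le l$, the function $y\mapsto\varphi(4^{-k}y)\varphi(4^{-l}y)$ is $4^{1-l}$-Lipschitz. Averaging over $s_i$ therefore bounds the $(k,l)$ summand in absolute value by $4^{1+k-l}|\theta_i|$. The case $k>l$ is symmetric. Summing gives
$$|\mathbb E[\tilde\theta_i\tilde\theta_j]|\le\frac{6(|\theta_i|+|\theta_j|)}N,\qquad\text{so}\qquad\sum_{i\ne j}|\mathbb E[\tilde\theta_i\tilde\theta_j]|\le\frac{12d}N .$$
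Consequently $\mathbb E(x^\top\tilde\theta)^2\le\sigma^2:=6d/N$ for every $x\in\mathcal X$.

**The recommendation.** Score each vertex $x$ by averaging, over the $T$ rounds, the value $x^\top\tilde\theta$ clipped to $[-8\sigma^2/\varepsilon,\,8\sigma^2/\varepsilon]$. Return a vertex with the highest score.

Clipping shifts each mean by at most $\varepsilon/8$. The bias of $\tilde\theta$ shifts it by at most $p/8\le\varepsilon/8$. By Bernstein's inequality, a score deviates from its mean by more than $\varepsilon/4$ with probability at most $2e^{-T\varepsilon^2/(75\sigma^2)}$.

If none of the $2^d$ scores deviates that much, each is within $\varepsilon/2$ of $x^\top\bar\theta_T$, and so $R_T\le\varepsilon$. Therefore
$$\mathbb P(R_T>\varepsilon)\le2^{d+1}\exp\left(-\frac{NT\varepsilon^2}{450\,d}\right).\qquad∎$$
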